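# Logarithmic relaxation of the Monte Carlo dynamics in the spherical p-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-time behavior of the zero-temperature Metropolis dynamics with small global moves in the spherical pure $p$-spin model, for every $p\ge3$. In the thermodynamic limit the dynamics obeys closed equations. They are those of a Langevin process whose temperature and clock are fixed self-consistently through the acceptance rate. We prove that the energy converges to the threshold, and that its distance from the threshold is of exact order $(\rho/\log t)^{4/5}$, where $\rho$ is the size of the moves. The effective temperature decays as $\rho^2/(4\log t)$ outside a set of times of density zero. The excess energy is therefore not proportional to the effective temperature, and the adiabatic approximation, which predicts a $1/\log t$ law, fails.

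## I. Introduction

Most of the theory of off-equilibrium glassy dynamics concerns Langevin equations, and its standard example is the spherical $p$-spin model. There the correlation and response functions obey closed equations [1,2], proved in [3]. Cugliandolo and Kurchan [2] predicted that a quench to zero temperature ends at a threshold energy $E_{th}$, which lies above the ground state when $p\ge3$. Sellke [4] proved that Langevin dynamics attains this energy in the low-temperature limit. The same value is optimal for a large class of algorithms [5–7]. The speed of the approach has been studied by series expansions [8] and by numerical integration. For gradient descent, numerics and a heuristic argument give a power law with exponent $2/3$ [9].

Simulations, however, usually employ the Metropolis rule, in which moves can be rejected. Bonilla, Padilla, Parisi and Ritort [10] closed the Metropolis equations for $p=2$ by diagonalizing the couplings. At zero temperature they found that the acceptance rate collapses and the relaxation becomes logarithmic. Their adiabatic approximation takes the excess energy to be proportional to an effective temperature. It gives a $1/\log t$ law, as for the harmonic oscillator [11]. They asked for a better understanding of this approximation, and whether the analysis extends to the $p$-spin model. Separately, diffusion limits of the Metropolis algorithm were proved in equilibrium [12], and out of equilibrium for product measures [13] and perturbations of Gaussian measures [14]. Those results do not cover glassy landscapes.

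In this work we close the zero-temperature Monte Carlo (MC) equations for $p\ge3$ and analyze them without any ansatz. With $N\to\infty$ taken first, the main result is

$$
c_p\Big(\frac{\rho}{\log t}\Big)^{4/5}\le E(t)-E_{th}\le K_p\Big(\frac{\rho}{\log t}\Big)^{4/5}\qquad\text{for all large }t. \tag{1}
$$

The exponent does not depend on $p$, and the constants do not depend on $\rho$.

The mechanism is as follows. Accepted moves barely change the energy, so the system acts as its own heat bath, at a temperature $T$. Per unit of Langevin time it loses energy at a rate of order $T^2/\rho^2$. Motion near the threshold requires a dissipation of order $(E-E_{th})^{5/2}$, which gives $E-E_{th}\approx(T/\rho)^{4/5}$. Finally, the waiting time between accepted moves is about $\exp(\rho^2/4T)$, so $T$ is of order $\rho^2/\log t$.

Section II introduces the model and the Langevin tools that we need. Section III closes the MC equations. Section IV proves (1), together with results on the acceptance rate and the correlation function. Section V gives the conclusions, and two Appendices treat the limit $N\to\infty$.

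## II. The Langevin approach with a time-dependent temperature

Fix $p\ge3$. Write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$, and let $|x|$ be the Euclidean norm. The model is defined on the sphere $\|\sigma\|=1$ by

$$
\mathcal H(\sigma)=-\frac{N^{-(p-1)/2}}{\sqrt{p(p-1)}}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}, \tag{2}
$$

with independent standard Gaussian couplings. The covariance is $N\xi(\langle\sigma,\sigma'\rangle)$, where $\xi(q)=q^p/(p(p-1))$. In this normalization $\xi''(q)=q^{p-2}$ and $E_{th}=-2/p$. We define the radial force, the tangential force and the squared size of the latter:

$$
L_N=-p\mathcal H/N,\qquad g=-\nabla\mathcal H-L_N\sigma,\qquad B_N=\|g\|^2. \tag{3}
$$

Positive constants $c,K$ depend only on $p$ unless stated otherwise, and $X\asymp Y$ means $cY\le X\le KY$.

There is an event $\mathcal G_N$ for the couplings, of probability tending to one, on which for all $\|\sigma\|\le2$

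$$
\|\nabla^k\mathcal H\|_{op}\le KN^{1-k/2}\quad(0\le k\le3),\qquad |\operatorname{tr}\nabla^2\mathcal H|\le K\sqrt N. \tag{4}
$$

The first bound is standard [15, Prop. 1.6]. It implies the second, because $\sqrt N\operatorname{tr}\nabla^2\mathcal H$ is a finite sum of Hamiltonians of degree $p-2$. On $\mathcal G_N$ the functions (3) are bounded and Lipschitz for $\|\cdot\|$, uniformly in $N$. The Laplacian on the sphere satisfies $\Delta\mathcal H/N=L_N+O(N^{-1/2})$. The symbol $\mathbb E$ denotes the average over all randomness, conditional on $\mathcal G_N$.

### A. The correlation and response function

Let $T(s)>0$ be continuous. The Langevin process starts from the uniform measure $\nu$ on the sphere and solves

$$
dy_s=\Big[g(y_s)-\tfrac{N-1}{N}T(s)\,y_s\Big]ds+dM_s,\qquad dM_s=\sqrt{2T(s)}\,P^\perp_{y_s}dW_s. \tag{5}
$$

Here $P^\perp_y$ projects on the tangent space and $W$ is a standard Brownian motion. We use $s,u,v,w$ for Langevin times and keep $t$ for the MC time.

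The limiting equations involve a symmetric function $C$ and a function $R$, with $C(u,u)=R(u,u)=1$. With $\Sigma=C^{p-2}R$ and $s\ge u$, they read

$$
\partial_sR(s,u)=-\mu(s)R(s,u)+\int_u^s\Sigma(s,v)R(v,u)\,dv, \tag{6}
$$

$$
\partial_sC(s,u)=-\mu(s)C(s,u)+\int_0^s\Sigma(s,v)C(v,u)\,dv+\int_0^u\xi'(C(s,v))R(u,v)\,dv, \tag{7}
$$

$$
\mu=L+T,\qquad L(s)=\frac p{p-1}\int_0^sC(s,v)^{p-1}R(s,v)\,dv. \tag{8}
$$

We also set $E=-L/p$, $\ \delta=2-L=p(E-E_{th})$, and

$$
\begin{aligned}
B(s)={}&\xi'(1)-L(s)^2+2\int_0^s\!\!\int_0^v\Sigma(s,v)R(v,w)\,\xi'(C(s,w))\,dw\,dv\\
&+\int_0^s\!\!\int_0^s\Sigma(s,v)\Sigma(s,w)C(v,w)\,dw\,dv.
\end{aligned}\tag{9}
$$

**Proposition 1.** *Suppose that $(C,R)$ is a continuous solution of (6)–(8) on $[0,s_*]$. Then, in probability and uniformly for $u\le s\le s_*$,*

$$
\langle y_s,y_u\rangle\to C(s,u),\quad \langle y_s,M_u\rangle\to2\int_0^uT(v)R(s,v)\,dv,\quad L_N(y_s)\to L(s),\quad B_N(y_s)\to B(s).
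$$

*Moreover,*

$$
C(s,u)=C_0(s,u)+\int_0^s\!\!\int_0^uR(s,v)R(u,w)\,\xi'(C(v,w))\,dw\,dv, \tag{10}
$$

*where $C_0(s,u)=R(s,0)R(u,0)+2\int_0^{s\wedge u}T(v)R(s,v)R(u,v)\,dv$.*

For constant $T$ this is essentially contained in [3,4]. Appendix A gives a proof for general $T$.

It follows that $C$ is a positive semidefinite kernel and $C\le1$. Also $C$ and $R$ are strictly positive, since until one of them vanishes we have $\partial_sC\ge-\mu C$ and $\partial_sR\ge-\mu R$. Iteration of (6) gives the known expansion [16]

$$
R(s,u)=e^{-\int_u^s\mu}\sum_{m\ge0}\sum_{\pi}\int_{u<v_1<\dots<v_{2m}<s}\ \prod_{\{i,j\}\in\pi}C(v_i,v_j)^{p-2}\,dv, \tag{11}
$$

where $\pi$ runs over the non-crossing pairings of $\{1,\dots,2m\}$. Finally, Itô's formula for $\mathcal H(y_s)/N$ gives in the limit

$$
\frac{dE}{ds}=-(B-TL). \tag{12}
$$

### B. The entropy production

For fixed couplings, let $f_s$ be the density of $y_s$ with respect to $\nu$. It is smooth and positive. In this subsection all derivatives are taken on the sphere. Put

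$$
S_N(s)=-\frac1N\int f_s\log f_s\,d\nu,\qquad E_N(s)=\frac1N\int\mathcal H f_s\,d\nu,\qquad U_s=g-T(s)\nabla\log f_s .
$$

The Fokker–Planck equation is $\partial_sf=-\operatorname{div}(Uf)$. Integration by parts gives

$$
\int\|U_s\|^2f_s\,d\nu=T\dot S_N-\dot E_N. \tag{13}
$$

**Lemma 1.** *Let $0<h\le\min(1,s)$ and suppose $T\le1$ on $[s-h,s]$. For large $N$, on $\mathcal G_N$,*

$$
S_N(s)\ge\tfrac12\log\Big(c\,h\min_{[s-h,s]}T\Big).
$$

*If $B(s)>0$, then $\limsup_N\mathbb E S_N(s)\le\frac12\log(KB(s))$.*

*Proof.* Let $I_N=N^{-1}\int|\nabla f|^2/f\,d\nu$. Since $|\operatorname{div}g|\le KN$, we have $\dot S_N\ge TI_N-K$.

On a compact $n$-manifold with Ricci curvature at least $\kappa>0$, every probability density with respect to the normalized volume satisfies [17, Sec. 6.8]

$$
\int f\log f\le\frac n2\log\Big(1+\frac1{\kappa n}\int\frac{|\nabla f|^2}{f}\Big).
$$

Here $n=N-1$ and $\kappa=(N-2)/N$, so $e^{-2S_N}\le1+2I_N$ for $N\ge6$. Thus $X=e^{2S_N}$ obeys $\dot X\ge T(1-X)-KX$. Integration over $[s-h,s]$ proves the lower bound.

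For any $\beta>0$, the Gibbs variational inequality gives

$$
S_N(s)\le\frac1N\log\int e^{-\beta|g|^2/2}d\nu+\frac\beta2\int B_Nf_s\,d\nu .
$$

At a fixed point of the sphere, $g$ is an isotropic Gaussian tangent vector with variance $\xi'(1)$ per component. The disorder average of the first integral is therefore $(1+\beta\xi'(1))^{-(N-1)/2}$. Apply Jensen's inequality and take $\beta=1/B(s)$. ∎

The next lemma is a version of the bound of Cugliandolo, Dean and Kurchan [18] on violations of the fluctuation-dissipation theorem. We keep the displacement, rather than the position, in the Cauchy–Schwarz step.

**Lemma 2.** *Suppose that, along a subsequence of $N$, the measures $\mathbb E\|U_v(y_v)\|^2dv$ converge weakly to a finite measure $V$ on a compact interval. For $u\le w$ in that interval,*

$$
\max_{v\in[u,w]}\big(1-C(w,v)\big)\le2\int_u^wT(v)R(w,v)\,dv+2(w-u)\,V([u,w]). \tag{14}
$$

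*Proof.* Let $\Psi_v(\sigma)$ be the mean of $y_w$ given the couplings and $y_v=\sigma$. Then $\Psi_v(y_v)$ is a martingale. Itô's formula and an integration by parts give

$$
\frac d{dv}\mathbb E\,y_w\cdot M_v=2T\,\mathbb E\sum_i(\nabla\Psi^i_v\cdot\nabla\sigma_i)(y_v)=-2T\,\mathbb E\,y_w\cdot(\Delta\sigma+\nabla\log f_v)(y_v).
$$

The derivative of $y_v-M_v$ is $(g+T\Delta\sigma)(y_v)$, and $U_v$ is tangent to the sphere. Hence

$$
\frac d{dv}\mathbb E\langle y_w,y_v-\tfrac12M_v\rangle=\mathbb E\langle y_w,U_v(y_v)\rangle=\mathbb E\langle y_w-y_v,U_v(y_v)\rangle .
$$

Let $d$ be the left side of (14). Integrate the last identity from the maximizing time to $w$. Proposition 1 and Cauchy–Schwarz give

$$
d\le\int_u^wT(v)R(w,v)\,dv+\sqrt{2d\,(w-u)V([u,w])},
$$

which implies (14). ∎

## III. The Monte Carlo approach

We use the algorithm simulated in [10], at zero temperature. The initial configuration is uniform on the sphere and independent of the couplings. Given $\sigma$, we draw a standard Gaussian vector $z\in\mathbb R^N$ and propose

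$$
\sigma'=\frac{\sigma+\rho z/\sqrt N}{\|\sigma+\rho z/\sqrt N\|}. \tag{15}
$$

The move is accepted if and only if $\mathcal H(\sigma')<\mathcal H(\sigma)$. One unit of time consists of $N$ proposals, and $\sigma(t)$ is the configuration after $\lfloor Nt\rfloor$ of them.

### A. The distribution of the energy change

Expansion of (15) gives

$$
\sigma'-\sigma=\frac\rho{\sqrt N}P^\perp_\sigma z-\frac{\rho^2}{2N}\sigma+O(N^{-1}). \tag{16}
$$

The error is measured in Euclidean norm and in mean square over $z$, and its constant may depend on $\rho$. Now expand $\mathcal H$ to second order. By (4), the quadratic form $z\cdot\nabla^2\mathcal H z/N$ has mean and standard deviation $O(N^{-1/2})$, and the cubic remainder is of the same order. Thus, uniformly on the sphere,

$$
\mathcal H(\sigma')-\mathcal H(\sigma)=-\rho\sqrt{B_N}\,Z+\tfrac12\rho^2L_N+O(N^{-1/2}), \tag{17}
$$

where $Z=z\cdot g/|g|$ is a standard Gaussian variable.

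Let $\phi$ be the standard Gaussian density, $Q(a)=\int_a^\infty\phi$, and $\lambda=\phi/Q$. We use the classical facts

$$
\lambda'=\lambda(\lambda-a)\in(0,1),\qquad \lambda(a)=a+a^{-1}+O(a^{-3})\quad(a\to\infty).
$$

In particular, for $a\ge0$ we have $\lambda'\ge c$ and $\lambda\le a+1$.

By (17), a move is accepted essentially when $Z>\rho L_N/(2\sqrt{B_N})$. Matching the drift and variance of the accepted moves with (5) suggests the definitions

$$
a=\frac{\rho L}{2\sqrt B},\qquad A=Q(a),\qquad T=\frac{\rho\sqrt B}{2\lambda(a)}, \tag{18}
$$

$$
t(s)=\int_0^s\frac{\sqrt{B(u)}}{\rho\,\phi(a(u))}\,du . \tag{19}
$$

The parameter $\alpha$ of [10] is $a/\sqrt2$. Equations (12) and (18) give

$$
TL=B\,\frac a{\lambda(a)}<B,\qquad -\frac{dE}{ds}=\frac{4T^2}{\rho^2}\lambda'(a). \tag{20}
$$

### B. Closure of the equations

**Theorem 1.** *For every $\rho>0$, the system (6)–(9), (18) has a unique continuous solution for all $s\ge0$, with $B>0$. The map (19) is a bijection of $[0,\infty)$; call its inverse $s(t)$. In probability and uniformly on bounded time intervals,*

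$$
\frac{\mathcal H(\sigma(t))}N\to E(s(t)),\qquad B_N(\sigma(t))\to B(s(t)),\qquad \langle\sigma(t),\sigma(t')\rangle\to C(s(t),s(t')).
$$

*The number of accepted moves up to time $t$, divided by $N$, converges to*

$$
n(t)=\int_0^tA(s(t'))\,dt'=\frac2{\rho^2}\int_0^{s(t)}T(u)\,du .
$$

*Proof.* In integrated form the system is of Volterra type, with a locally Lipschitz right side as long as $B>0$. Since $B(0)=1/(p-1)$, the contraction principle gives a unique local solution. It continues while $C,R$ stay bounded and $B$ stays away from zero.

On the interval of existence, Proposition 1 and (4) give $C\le1$ and $L,B\le K$. By (20), $L$ is strictly increasing, and by (11), $R(s,u)\le e^{2(s-u)}$.

It remains to bound $B$ from below. Suppose $L(u)\ge l>0$ and $0\le s-u\le1$. On $[u,s]$ we have $T\le B/l$, so (5) gives

$$
2(1-C(s,u))\le2(s-u)\int_u^s(B+T^2)+4\int_u^sT\le K_l\,(s-u)\max_{[u,s]}B .
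$$

Since $g$ is Lipschitz, $|\sqrt{B(s)}-\sqrt{B(u)}|\le K\sqrt{1-C(s,u)}$. For short intervals the maximum can be absorbed in the left side. Hence there is $h_l\in(0,1]$, depending only on $p$ and $l$, such that

$$
\Big|\sqrt{B(s)/B(u)}-1\Big|\le\tfrac12\sqrt{(s-u)/h_l}\qquad\text{if }L(u)\ge l,\quad 0\le s-u\le h_l. \tag{21}
$$

So $B$ cannot vanish in finite time, and the solution is global. For $s>0$ we have $dt/ds=L/(2a\phi(a))\ge cL$, so $t(s)\to\infty$. The convergence of the chain is proved in Appendix B. ∎

## IV. Analysis of the Monte Carlo dynamical equations

From now on $(C,R,T)$ is the solution given by Theorem 1. We write $E(t)$ for $E(s(t))$, and similarly for the other quantities.

**Theorem 2.** *Let $p\ge3$ and $\rho>0$. In the following statements the constants depend only on $p$, while $t_0$ depends on $p$ and $\rho$.*

*(i) For all $t\ge t_0$,*

$$
E(t)-E_{th}\asymp\Big(\frac\rho{\log t}\Big)^{4/5}\asymp\big(\rho\,n(t)\big)^{-4}.
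$$

*(ii) As $t\to\infty$, $\ \min_{t'\le t}T(t')\sim\rho^2/(4\log t)$. As $t\to\infty$ outside a set of Lebesgue density zero,*

$$
T(t)\sim\frac{\rho^2}{4\log t},\qquad A(t)=t^{-1+o(1)}.
$$

*(iii) For all $t\ge t_w\ge t_0$,*

$$
C(t,t_w)\le K\Big(\frac{\log t_w}{\log t}\Big)^{3/(5p)}.
$$

Subsections A–C prepare the proof, and Subsection D completes it.

### A. Lower bound on the energy

We first sort the correlation according to the number of iterations of (10) needed to produce it. Starting from $C_{-1}=0$, define

$$
C_{k+1}(s,u)=C_0(s,u)+\int_0^s\!\!\int_0^uR(s,v)R(u,w)\,\xi'(C_k(v,w))\,dw\,dv,\qquad q_k(s)=C_k(s,s).
$$

By induction and the Schur product theorem, the kernels

$$
C_k-C_{k-1},\qquad C-C_k,\qquad D_k=\xi'(C_k)-\xi'(C_{k-1})
$$

are positive semidefinite and pointwise nonnegative.

**Lemma 3.** *We have $\delta(s)>0$. For all $k\ge0$ and $0<\omega\le1$,*

$$
\sqrt{1-q_k(s)}\le\exp\Big(\int_0^s\delta+2\omega^2s-\omega k\Big), \tag{22}
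$$

$$
q_k(s)^{p/2}\le K(k+1)\,\delta(s). \tag{23}
$$

*Proof.* Put $\eta_k=\sqrt{1-q_k}$. Since $\xi''\le1$ on $[0,1]$,

$$
0\le\xi'(C(v,w))-\xi'(C_k(v,w))\le(C-C_k)(v,w)\le\eta_k(v)\eta_k(w).
$$

Therefore $\eta_{k+1}(s)\le\int_0^sR(s,v)\eta_k(v)\,dv$.

Let $r$ be the response given by (11) with $C\equiv1$ and $\mu\equiv2$. Since $\mu\ge2-\delta$, we have $R(s,v)\le e^{\int_v^s\delta_+}r(s-v)$, where $\delta_+=\max(\delta,0)$. The Laplace transform of $r$ is the root smaller than one of $\hat r+1/\hat r=2+z$. It equals $e^{-\omega}$ at $z=2\cosh\omega-2\le2\omega^2$. Induction from $\eta_0\le1$ now proves (22) with $\delta_+$ in place of $\delta$. In particular $C_k\uparrow C$.

By (8), $-E(s)=\sum_{k\ge0}\int_0^sR(s,v)D_k(s,v)\,dv$. Cauchy–Schwarz for the kernel $D_k$ gives, with all $q_k$ evaluated at time $s$,

$$
-E(s)\le\sum_{k\ge0}\sqrt{(q_{k+1}-q_k)\big(\xi'(q_k)-\xi'(q_{k-1})\big)} .
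$$

Let $\gamma=p/2-1>0$, so that $\xi''(q)=q^{2\gamma}$. Note that $q_k\ge R(s,0)^2>0$ for $k\ge0$. By the arithmetic-geometric mean inequality, the $k$th term is at most

$$
\tfrac12q_k^\gamma(q_{k+1}-q_k)+\tfrac12q_k^{-\gamma}\int_{q_{k-1}}^{q_k}q^{2\gamma}dq\ \le\ \tfrac12q_k^\gamma(q_{k+1}-q_k)+\tfrac12\int_{q_{k-1}}^{q_k}q^\gamma dq .
$$

Since $\int_0^1q^\gamma dq=-E_{th}$, summation yields

$$
E(s)-E_{th}\ge\frac12\sum_{k\ge-1}\int_{q_k}^{q_{k+1}}(q^\gamma-q_k^\gamma)\,dq\ge c\sum_{k\ge-1}\big(q_{k+1}^{p/4}-q_k^{p/4}\big)^2 .
$$

The last inequality holds term by term. By homogeneity we may take $q_{k+1}=1$. Both terms are then continuous and positive for $0\le q_k<1$, and vanish exactly to second order at $q_k=1$.

Cauchy–Schwarz on the first $k+1$ increments gives (23). Thus $\delta>0$, and (22) follows as stated. ∎

The integral $\int_0^1\sqrt{\xi''}$ appears here as in the optimal algorithms of [5,6]. Inequality (23) measures the loss caused by having only $k$ levels. It is the step that fails for $p=2$.

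### B. The effective temperature

By (20) and Lemma 3, $L$ increases to a limit $L_\infty\in(0,2]$, and

$$
-\frac{d\delta}{ds}\asymp\frac{T^2}{\rho^2}. \tag{24}
$$

Hence $\int_0^\infty T^2<\infty$. Also $T\ge\rho B/(2\rho+2\sqrt B)$, because $\lambda(a)\le a+1$ and $L\le2$. So $\int_0^\infty B^2<\infty$, and (21) forces $B\to0$. Consequently

$$
a\to\infty,\qquad T\sim B/L_\infty\to0 .
$$

In this subsection and the next, constants may also depend on $L_\infty$. This dependence disappears once we have shown $L_\infty=2$. Constants never depend on $\rho$, although the meaning of "large time" may.

At large times $B\asymp T$, and by (21) $T$ changes by a bounded factor over intervals of a fixed length. Lemma 1 therefore determines the entropy as $\frac12\log T$ up to an additive constant. Divide (13) by $T$, average and integrate. The averages $\mathbb E\dot E_N$ converge boundedly to $dE/ds$, and $-dE/ds\le4T^2/\rho^2$. We obtain a time $s_1$ such that, for $s_1\le u\le s$,

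$$
0\le\limsup_N\int_u^s\frac{\mathbb E\|U_v(y_v)\|^2}{T(v)}\,dv\le K_0+\frac12\log\frac{T(s)}{T(u)}+\frac4{\rho^2}\int_u^sT . \tag{25}
$$

This form of the second law prevents the system from cooling quickly. Put $\underline T(s)=\min_{[0,s]}T$, and call $s$ a *record* if $T(s)=\underline T(s)$.

**Lemma 4.** *There is a constant $\Gamma$ with the following property. Let $s$ be a large record, $\theta=T(s)$, and $\mathcal W=[s-\rho^2/(4\Gamma\theta),\,s]$. Then $\mathcal W\subset[s_1,s]$, we have $\theta\le T\le\Gamma\theta$ on $\mathcal W$, and*

$$
\limsup_N\int_{\mathcal W}\mathbb E\|U_v(y_v)\|^2dv\le K\theta .
$$

*Proof.* Take $\Gamma=e^{2K_0+2}$. For large $s$ we have $\Gamma\theta<T(s_1)$, so there is a last time $u\in[s_1,s]$ with $T(u)=\Gamma\theta$. Inequality (25) gives $0\le-1+4\Gamma\theta(s-u)/\rho^2$, that is, $\mathcal W\subset[u,s]$. On $\mathcal W$ itself the right side of (25) is at most $K_0+1$. Multiply by $\Gamma\theta$. ∎

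### C. Upper bound on the energy

**Proposition 2.** *For all large $s$,*

$$
\delta(s)\le K\big(\underline T(s)/\rho\big)^{4/5}. \tag{26}
$$

*Proof.* Since $\delta$ decreases and $T\to0$, it suffices to treat large records $s$. Write

$$
\theta=T(s),\qquad\delta_*=\delta(s),\qquad\epsilon=\theta^2/\rho^2,\qquad\ell=\theta^{-9/10}.
$$

We must prove $\delta_*\le K\epsilon^{2/5}$. If $\delta_*<\theta^{5/6}$ this holds for small $\theta$, so assume $\delta_*\ge\theta^{5/6}$. The idea is that a system which dissipates little must move slowly, and slow motion above the threshold makes the response too large.

*Step 1: a window of slow motion.* By Lemma 4 we can pass to a subsequence in $N$ and obtain a measure $V$ as in Lemma 2, with $V(\mathcal W)\le K\theta$. The interval $\mathcal W$ contains at least $c\rho^2/(\theta\ell)$ disjoint closed intervals of length $2\ell$. One of them, $\mathcal I$, satisfies $V(\mathcal I)\le K\epsilon\ell$.

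Let $u\le w$ lie in $\mathcal I$. As long as $C(w,\cdot)\ge\frac12$ on $[u,w]$, equation (8) and $L\le2$ give

$$
\int_u^wR(w,v)\,dv\le2^p . \tag{27}
$$

Lemma 2 then gives

$$
\max_{v\in[u,w]}\big(1-C(w,v)\big)\le K\theta+2(w-u)V([u,w]). \tag{28}
$$

The right side is at most $K\theta+K\epsilon\ell^2$, which tends to zero with $\theta$. By continuity in $u$, the correlation never falls to $\frac12$. So (27) and (28) hold throughout $\mathcal I$.

*Step 2: comparison with a stationary equation.* Relabel times so that $\mathcal I=[0,2\ell]$. For $0\le v<v'\le\ell$, Fubini's theorem gives $\int_0^\ell V([b+v,b+v'])\,db\le(v'-v)V(\mathcal I)$. Thus (28) implies

$$
\frac1\ell\int_0^\ell\log C(b+v',b+v)^{p-2}\,db\ge\log\kappa(v'-v),\qquad \kappa(\tau)=e^{-K_1(\theta+\epsilon\tau^2)} .
$$

On $\mathcal I$ we also have $\mu\le\bar\mu:=2-\delta_*+\Gamma\theta$, and $0\le\bar\mu\le3$. Let $\bar R$ solve

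$$
\bar R'(\tau)=-\bar\mu\bar R(\tau)+\int_0^\tau\kappa(\tau')\bar R(\tau')\bar R(\tau-\tau')\,d\tau',\qquad\bar R(0)=1. \tag{29}
$$

It is given by the series (11), with $\bar\mu$ in place of $\mu$ and $\kappa$ in place of $C^{p-2}$. Apply Jensen's inequality to the average over $b$ in each term of the series. This yields

$$
\bar R(\tau)\le\frac1\ell\int_0^\ell R(b+\tau,b)\,db\qquad(0\le\tau\le\ell).
$$

With (27) we obtain $\int_0^\ell\bar R\le2^{p+1}$. In particular, there is $\ell'\in[\ell/2,\ell]$ with $\bar R(\ell')\le1$.

*Step 3: a differential inequality.* For $\delta_*/4\le z\le\delta_*/2$ define

$$
F(z)=\int_0^{\ell'}\bar R(\tau)e^{-z\tau}d\tau,\qquad G(z)=\int_0^{\ell'}\kappa(\tau)\bar R(\tau)e^{-z\tau}d\tau .
$$

Since $\bar R(\tau)\ge e^{-3\tau}$ and $z\le1$, we have $c\le F\le K$. Since $e^{-x}\ge1-x$, we have $G\ge F-K\theta-K_1\epsilon F''$.

Multiply (29) by $e^{-z\tau}$ and integrate over $[0,\ell']$. The boundary term at $\ell'$ and the missing part of the convolution are both at most $Ke^{-z\ell'}$. Therefore

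$$
(z+\bar\mu)F\ge1+GF-Ke^{-z\ell'} .
$$

Dividing by $F$ and inserting the bound on $G$ gives

$$
K_1\epsilon F''\ge\frac{(F-1)^2}F+\delta_*-z-K\theta-Ke^{-\delta_*\ell/8}.
$$

We have $\delta_*\ge\theta^{5/6}$ and $\delta_*\ell\ge\theta^{-1/15}$. For small $\theta$, the two error terms together are thus at most $\delta_*/4$. We conclude that

$$
(F-1)^2+\delta_*\le K\epsilon F''\qquad\text{on }[\delta_*/4,\delta_*/2]. \tag{30}
$$

*Step 4: conclusion.* We use the test-function method for nonlinear inequalities [19]. Let $\varphi(z)=\psi(z/\delta_*)$, with $\psi(x)=(x-\frac14)^4(\frac12-x)^4$. Multiply (30) by $\varphi$ and integrate by parts twice:

$$
\int(F-1)^2\varphi+\delta_*\int\varphi\le K\epsilon\int(F-1)\varphi''\le\int(F-1)^2\varphi+K\epsilon^2\int\frac{(\varphi'')^2}{\varphi}.
$$

The function $(\psi'')^2/\psi$ is bounded. Scaling gives $\delta_*^2\le K\epsilon^2\delta_*^{-3}$, that is, $\delta_*\le K\epsilon^{2/5}$. ∎

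In particular $\delta\to0$. So $L_\infty=2$, and all the constants depend only on $p$.

### D. The large-time behavior

We now prove Theorem 2.

*The Langevin clock.* By (24) and (26), $-d\delta/ds\ge c\,\delta^{5/2}$ at large times. Hence, for large $s$, $\delta(s)\le Ks^{-2/3}$ and $\int_0^s\delta\le Ks^{1/3}$. With $\omega=s^{-1/3}$, inequality (22) becomes

$$
\sqrt{1-q_k(s)}\le\exp\big(K_2s^{1/3}-ks^{-1/3}\big). \tag{31}
$$

For $k=\lceil(K_2+1)s^{2/3}\rceil$ this gives $q_k(s)\ge\frac12$, and (23) gives $\delta(s)\ge cs^{-2/3}$. Then (26) implies $\underline T(s)\ge c\rho s^{-5/6}$. Conversely, (24) gives

$$
\frac s2\,\underline T(s)^2\le\int_{s/2}^sT^2\le K\rho^2\delta(s/2)\le K\rho^2s^{-2/3}.
$$

By Cauchy–Schwarz, $\int_{s/2}^sT\le K\rho s^{1/6}$. Summing over dyadic intervals, and using $\int_0^sT\ge s\underline T(s)$, we obtain for large $s$

$$
\delta(s)\asymp s^{-2/3},\qquad\underline T(s)\asymp\rho s^{-5/6},\qquad\int_0^sT\asymp\rho s^{1/6}. \tag{32}
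$$

*The Monte Carlo clock.* From (18), $a\lambda(a)=\rho^2L/(4T)$. Since $L\to2$ and $\lambda(a)\sim a$, we have $a^2/2\sim\rho^2/(4T)$. Therefore

$$
\log\frac{dt}{ds}\sim-\log A\sim\frac{\rho^2}{4T(s)}\qquad(s\to\infty). \tag{33}
$$

Put $\Lambda(s)=\rho^2/(4\underline T(s))$, so that $\Lambda(s)\asymp\rho s^{5/6}$. By (33), $t(s)\le O(1)+s\,e^{(1+o(1))\Lambda(s)}$.

For the opposite bound, let $s'\le s$ be a time at which $T(s')=\underline T(s)$, and fix a small $h>0$. For large $s$, (21) and $T\sim B/2$ give $T\le(1+K\sqrt h)\underline T(s)$ on $[s'-h,s']$. Hence $t(s)\ge h\,e^{(1-K\sqrt h)\Lambda(s)}$. As $h$ is arbitrary,

$$
\log t(s)\sim\Lambda(s),\qquad s(t)\asymp\Big(\frac{\log t}\rho\Big)^{6/5}. \tag{34}
$$

Equations (32) and (34), together with the formula for $n(t)$ in Theorem 1, prove (i) and the first claim of (ii).

*The exceptional times.* Fix $\eta>0$, and consider the large times $t'\le t$ at which $T(t')>(1+\eta)\rho^2/(4\log t')$. At these times (33) gives $dt/ds\le t^{1/(1+\eta)+o(1)}$. Their Lebesgue measure is therefore at most

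$$
O(1)+s(t)\,t^{1/(1+\eta)+o(1)}=o(t).
$$

Letting $\eta$ tend to zero slowly proves the claim about $T$ in (ii). The claim about $A$ follows from (33).

*The correlation function.* Let $u=s(t_w)$ and $s=s(t)$. Both $C_k$ and $C-C_k$ are positive semidefinite, so

$$
C(s,u)\le\sqrt{q_k(s)}+\sqrt{1-q_k(u)} .
$$

Choose $k=\lceil K_2u^{2/3}+u^{1/3}\log(s/u)\rceil$. By (31), the second term is at most $u/s$. By (23) and (32),

$$
q_k(s)^{p/2}\le K(u/s)^{2/3}\big(1+\log(s/u)\big)\le K(u/s)^{1/2}.
$$

Thus $C(s,u)\le K(u/s)^{1/(2p)}$, and (34) gives (iii). This completes the proof of Theorem 2. ∎

### E. The adiabatic approximation

In our notation, the approximation of [10] closes the energy equation by assuming that

$$
\mu^*(t)=\frac{B(t)}{L(t)\,(E(t)-E_{th})}
$$

tends to a positive constant. Since $B/L\sim T$, this amounts to an equipartition law at the effective temperature. For $p=2$ the assumption is supported by the numerical solution in [10].

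For $p\ge3$ it is false. By Theorem 2, outside a set of times of density zero,

$$
\mu^*(t)\asymp\rho^{6/5}(\log t)^{-1/5}\longrightarrow0 .
$$

The thermal scale $T$ is thus a vanishing fraction of the excess energy. No choice of a constant $\mu^*$ reproduces the relaxation law.

## V. Conclusions

The zero-temperature Metropolis dynamics of the spherical $p$-spin model closes in terms of the correlation and response functions. The effect of rejections is contained in one self-consistent temperature and one change of clock. For every step size the system reaches the threshold energy and loses memory of its past, although the acceptance rate decays roughly as $1/t$.

The relaxation is slower than the $1/\log t$ law of the adiabatic approximation. Its exact order is $(\rho/\log t)^{4/5}$ for every $p\ge3$. The central role given to the acceptance rate in [10] nevertheless persists: up to constants, the excess energy is $(\rho n)^{-4}$, where $n$ is the number of accepted moves per spin.

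Three questions remain open. We have not proved that $(\log t)^{4/5}(E(t)-E_{th})$ converges, nor that the exceptional set in Theorem 2(ii) can be removed. Our bound on the correlation function suggests aging in the variable $\log t/\log t_w$, but we have no matching lower bound. Finally, in mixed models the radial force is not proportional to the energy, so the monotonicity used in Section IV is not available.

## Appendix A: The thermodynamic limit of the Langevin equation

We use the following case of state evolution [6, Prop. 3.1], in the form with additional Gaussian inputs [15, Prop. 2.2 and App. A]. Let $m^k$ be a linear combination, with deterministic coefficients, of vectors $w^1,\dots,w^k$ and of finitely many independent standard Gaussian vectors that are independent of $J$. Define recursively

$$
w^{k+1}=-\nabla\mathcal H(m^k)-\sum_{0\le j<k}\xi''(c_{kj})\,\frac{\partial m^k}{\partial w^{j+1}}\,m^j .
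$$

Then all normalized inner products of these vectors converge in probability to the covariances of a scalar model. In that model the variables $w^{k+1}$ are centered jointly Gaussian, independent of the inputs, with covariances $\xi'(c_{kj})$. Here $c_{kj}$ is the covariance of the scalar variables $m^k$ and $m^j$.

Let $x_0$ be a standard Gaussian vector and put $y_0=x_0/\|x_0\|$. With the deterministic function $\mu$ of (8), consider

$$
dY_s=-[\nabla\mathcal H(Y_s)+\mu(s)Y_s]\,ds+\sqrt{2T(s)}\,dW_s,\qquad Y_0=x_0, \tag{A1}
$$

stopped if $\|Y\|$ reaches $2$. Its Euler scheme $Y^k$, with mesh $h$ and normalized Gaussian increments $\zeta^k$, is an iteration of the above form. Indeed,

$$
Y^k=R_{k,-1}x_0+\sum_{0\le j<k}R_{kj}\big(hw^{j+1}+\sqrt{2T_jh}\,\zeta^j\big), \tag{A2}
$$

where $R_{j+1,j}=1$ and

$$
R_{k+1,j}=(1-h\mu_k)R_{kj}+h^2\sum_{j<i<k}\xi''(c_{ki})R_{ki}R_{ij}.
$$

In the scalar model, for $j\le k$,

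$$
c_{k+1,j}=(1-h\mu_k)c_{kj}+h^2\sum_{0\le i<k}\xi''(c_{ki})R_{ki}c_{ij}+h^2\sum_{0\le i<j}\xi'(c_{ki})R_{ji},
$$

$$
c_{k+1,k+1}=2c_{k+1,k}-c_{kk}+2T_kh+O(h^2).
$$

These recursions are Euler discretizations of (6), (7) and

$$
\frac d{ds}C(s,s)=2\,[-\mu(s)C(s,s)+L(s)+T(s)].
$$

The given solution satisfies this last equation by (8). The right sides are locally Lipschitz. The discrete Gronwall inequality, applied up to the first step at which the error exceeds one, shows that $c_{kj}$ and $R_{kj}$ converge uniformly to $C$ and $R$ as $h\to0$.

Taking covariances in (A2) now gives (10) and the overlap with the noise. The identity

$$
-\nabla\mathcal H(Y^k)=w^{k+1}+h\sum_{0\le j<k}\xi''(c_{kj})R_{kj}Y^j
$$

gives the limit $L$ for $\langle Y^k,-\nabla\mathcal H(Y^k)\rangle$, and the limit $B+L^2$ for $\|\nabla\mathcal H(Y^k)\|^2$.

For small $h$ the scheme stays near the unit sphere with probability tending to one. On $\mathcal G_N$ the drift in (A1) is Lipschitz on $\|Y\|\le2$, uniformly in $N$. By Gronwall's inequality, the distance $\|\cdot\|$ between $Y$ and the scheme vanishes in probability, uniformly in time, when $N\to\infty$ and then $h\to0$. Hence the limits in Proposition 1 hold for $Y$, with $\int\sqrt{2T}\,dW$ in place of $M$.

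Finally, drive (5) and (A1) by the same $W$. Their noise terms differ by a martingale whose normalized squared norm has mean $O(1/N)$. Their drifts differ by at most $K\|y_s-Y_s\|+o(1)$, because $L_N(Y_s)\to L(s)$. Gronwall's inequality gives $\sup_s\|y_s-Y_s\|\to0$ in probability. This proves Proposition 1.

## Appendix B: The thermodynamic limit of the Monte Carlo chain

Fix $t_*$ and choose $s_*>s(t_*)$. Let $b_0=\frac12\min_{[0,s_*]}B>0$. We work on $\mathcal G_N$, and constants may depend on $\rho$ and $s_*$. On the set $\{\|\sigma\|\le2,\ B_N\ge b_0\}$ define

$$
a_N=\frac{\rho L_N}{2\sqrt{B_N}},\qquad b_N(\sigma)=\frac{\rho\lambda(a_N)}{\sqrt{B_N}}\,g-\frac{\rho^2}2\sigma .
$$

Both functions are bounded and Lipschitz, uniformly in $N$.

Parametrize the solution of (A1) by $n=2\rho^{-2}\int_0^sT$, for $0\le n\le n_*=2\rho^{-2}\int_0^{s_*}T$, and call it $\tilde Y_n$. By (18) and Appendix A,

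$$
\tilde Y_n=x_0+\int_0^nb_N(\tilde Y_{n'})\,dn'+\rho\tilde W_n+o(1), \tag{B1}
$$

where $\tilde W$ is a standard Brownian motion. In (B1) and (B3) below, $o(1)$ refers to the norm $\|\cdot\|$ and holds in probability, uniformly in time.

Let $\sigma^k$ be the chain, with $\sigma^0=x_0/\|x_0\|$ and proposals $z^k$. Put

$$
\hat g^k=\frac{g(\sigma^k)}{|g(\sigma^k)|},\qquad Z_k=z^k\cdot\hat g^k,\qquad I_k=\mathbf 1\{Z_k>a_N(\sigma^k)\},\qquad n_k=\frac1N\sum_{i<k}I_i .
$$

Stop when $k\ge Nt_*$, or $n_k>n_*-1/N$, or $B_N(\sigma^k)<b_0$. Before stopping, (17) shows that $I_k$ differs from the true acceptance indicator $I_k^*$ with conditional probability $o(1)$, uniformly.

Take fresh standard Gaussian variables $Z_k'$ and set $\tilde z^k=z^k+(Z_k'-Z_k)\hat g^k$. Given the past, $\tilde z^k$ is a standard Gaussian vector independent of $I_k$. Hence the vectors $\tilde z^k$ with $I_k=1$, listed in order and continued by fresh vectors after stopping, are independent standard Gaussians. They are also independent of $J$ and $x_0$. We use them, divided by $\sqrt N$, as the increments of $\tilde W$ over successive intervals of length $1/N$.

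Define $e^k$ by

$$
\sigma^{k+1}-\sigma^k=I_k\Big[\frac\rho{\sqrt N}\tilde z^k+\frac1Nb_N(\sigma^k)\Big]+e^k. \tag{B2}
$$

By (16), $e^k$ is the sum of three terms.

1. The remainder in (16), multiplied by $I_k^*$. It is $O(1/N)$.

2. The term $I_k\,\rho N^{-1/2}\big[(Z_k-Z_k'-\lambda(a_N))\hat g^k-\langle z^k,\sigma^k\rangle\sigma^k\big]$. It has conditional mean zero, since $\lambda(a)$ is the mean of $Z$ given $Z>a$. Its conditional second moment is $O(1/N)$.

3. The term $(I_k^*-I_k)\big[\rho N^{-1/2}P^\perp_{\sigma^k}z^k-\rho^2\sigma^k/(2N)\big]$. By Cauchy–Schwarz its conditional second moment is $o(1)$. Cauchy–Schwarz applied to its scalar product with an arbitrary unit vector shows that its conditional mean has Euclidean norm $o(N^{-1/2})$.

By Doob's inequality, the partial sums of the $e^k$ over $O(N)$ proposals have Euclidean norm $o(\sqrt N)$. Summing (B2) gives

$$
\sigma^k=x_0+\frac1N\sum_{i<k}I_i\,b_N(\sigma^i)+\rho\tilde W_{n_k}+o(1). \tag{B3}
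$$

Replacing the integral in (B1) by a Riemann sum shows that $\tilde Y_{n_k}$ satisfies the same relation. The discrete Gronwall inequality then gives $\max_k\|\sigma^k-\tilde Y_{n_k}\|\to0$ in probability, up to and including the stopping time. In particular, with probability tending to one, the condition on $B_N$ does not stop the chain.

Finally, $n_k-N^{-1}\sum_{i<k}Q(a_N(\sigma^i))$ is a martingale of size $O(N^{-1/2})$. So $n_{\lfloor Nt\rfloor}$ converges to the solution of $dn/dt=A$, where $A$ is regarded as a function of $n$. This solution is unique because $A$ is continuous and positive. By (18) and (19) it equals $2\rho^{-2}\int_0^{s(t)}T$, which stays below $n_*$ for $t\le t_*$. Therefore

$$
\sup_{t\le t_*}\|\sigma(t)-Y_{s(t)}\|\to0\quad\text{in probability}.
$$

The sums of $I_k$ and $I_k^*$ differ by $o(N)$. Together with Appendix A, this completes the proof of Theorem 1.

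## References

[1] A. Crisanti, H. Horner and H.-J. Sommers, Z. Phys. B **92**, 257 (1993).

[2] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71**, 173 (1993).

[3] G. Ben Arous, A. Dembo and A. Guionnet, *Cugliandolo–Kurchan equations for dynamics of spin-glasses*, Probab. Theory Relat. Fields **136**, 619 (2006).

[4] M. Sellke, *The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses*, arXiv:2305.07956.

[5] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Commun. Pure Appl. Math. **74**, 1021 (2021).

[6] A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, Ann. Probab. **49**, 2922 (2021); arXiv:2001.00904.

[7] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

[8] S. Franz, E. Marinari and G. Parisi, J. Phys. A **28**, 5437 (1995).

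[9] J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, *DYNAMITE: A high-performance framework for solving dynamical mean-field equations*, arXiv:2604.06309.

[10] L. L. Bonilla, F. G. Padilla, G. Parisi and F. Ritort, *Closure of the Monte Carlo dynamical equations in the spherical Sherrington-Kirkpatrick model*, cond-mat/9602147.

[11] L. L. Bonilla, F. G. Padilla and F. Ritort, *Aging in the linear harmonic oscillator*, cond-mat/9706303.

[12] G. O. Roberts, A. Gelman and W. R. Gilks, Ann. Appl. Probab. **7**, 110 (1997).

[13] B. Jourdain, T. Lelièvre and B. Miasojedow, *Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit*, arXiv:1210.7639.

[14] J. Kuntz, M. Ottobre and A. M. Stuart, *Diffusion limit for the random walk Metropolis algorithm out of stationarity*, arXiv:1405.4896.

[15] B. Huang and M. Sellke, *Optimization algorithms for multi-species spherical spin glasses*, arXiv:2308.09672.

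[16] A. Guionnet and C. Mazza, *Long time behaviour of the solution to non-linear Kraichnan equations*, Probab. Theory Relat. Fields **131**, 493 (2005).

[17] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[18] L. F. Cugliandolo, D. S. Dean and J. Kurchan, *Fluctuation-dissipation theorems and entropy production in relaxational systems*, Phys. Rev. Lett. **79**, 2168 (1997).

[19] E. Mitidieri and S. I. Pohozaev, Proc. Steklov Inst. Math. **234**, 1 (2001).
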